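# vqVI: Vector Quantized Value Iteration and the Sample Complexity of Linear $Q^\star$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning over a horizon $H$ when the only structural assumption is that the optimal action-value function is linear in $d$ known features. For $H\le d$, we show that an $\varepsilon$-optimal policy costs the $d^2/\varepsilon^2$ samples of a linear bandit, multiplied by about $d/H$ for each additional stage. Our upper and lower bounds on this multiplier differ by a factor $O(\log(ed/H))$. In particular, the sample complexity is $\tilde\Theta(d^{H+1}/\varepsilon^2)$ for every fixed horizon, where the exponent was known only to lie between $H/2$ and $H+1$. The upper bound holds for online interaction, and the lower bound holds even with a simulator. The algorithm applies the convex-hull quantizer of vqSGD to the expected features of policies, and chooses a different tradeoff between the size and the radius of the point set at every stage.

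## 1 Introduction

Large decision problems are commonly solved by fitting value functions with a small number of features. A basic promise one can make about such features is that they represent the optimal action-value function $Q^\star$ linearly. Weisz, Amortila and Szepesvári [19] showed that this promise does not make learning efficient. With $d$ features, horizon $H$ and a simulator, they proved the lower bound
$$\Omega\Big(\min\big\{e^{(d-1)^{2\eta}/8},\ 2^{-H}d^{H(1/2-\eta)}\big\}\Big),\qquad 0<\eta\le\tfrac12-\tfrac{2}{\log_2(d-1)},$$
at constant accuracy. They also showed that least-squares value iteration reaches accuracy $\varepsilon$ with $\tilde O(H^5d^{H+1}/\varepsilon^2)$ queries.

These bounds leave the actual cost open. The lower bound never exceeds $d^{H/2}$, so the degree of the polynomial is undetermined already at $H=2$. When $H$ grows with $d$, the gap widens. Moreover, the upper bound needs a simulator and the features of all states in advance, so it does not apply to a learner that can only run episodes.

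**Our Contribution:** We show that for $H\le d$ the number $N$ of samples needed satisfies
$$c\,\frac{d^2}{\varepsilon^2}\left(\frac{c\,d}{H\ln(ed/H)}\right)^{H-1}\ \le\ N\ \le\ C\,\frac{d^2}{\varepsilon^2}\left(\frac{C\,d}{H}\right)^{H-1}B^2\ln^2\frac{2dB}{\varepsilon}.\tag{1}$$
Here $B$ bounds the norm of the parameters, and $c,C>0$ are absolute constants. The bounds hold both with and without a simulator, and whether or not the stages share one parameter. Table 1 shows two consequences. For fixed $H$ the earlier upper bound had the right exponent, while for $H=d^a$ neither earlier bound did.

| Horizon | Lower bound [19] | Upper bound [19] (simulator) | This work (online or simulator) |
|---|---|---|---|
| $H$ fixed | $d^{H/2-o(1)}$ | $\tilde O(d^{H+1})$ | $\tilde\Theta(d^{H+1})$ |
| $H=d^a$, $0<a<1$ | $d^{(\frac{1-a}{2}-o(1))H}$ | $d^{(1+o(1))H}$ | $d^{(1-a+o(1))H}$ |

*Table 1: Sample complexity for constant $\varepsilon$ and $B$.*

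The algorithm rests on an idea from gradient compression. Gandikota, Kane, Maity and Mazumdar [5] quantize a vector by writing it as a convex combination of a fixed point set. They show that $\exp(\Theta(d/R^2))$ points of norm $R$ are necessary and sufficient to enclose the unit ball, up to a polynomial factor.

In value iteration, the number of points is the number of policies whose values must be measured. The radius $R$ is the factor by which errors grow in one backup. Least squares corresponds to $R\approx\sqrt d$. Since the radius is paid once per stage and the size only once, larger point sets are better. With $p$ stages remaining, we use $R^2\approx d/p$.

The lower bound keeps the geometric decay of values from [19] and changes the last stage. There we hide the optimal action behind a random codeword. The learner then has to solve a full $d$-dimensional linear bandit, at the decayed signal strength, before that stage reveals the action.

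**Organization:** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the quantizer, and Section 5 builds the algorithm from it. Section 6 proves the lower bound and derives (1).

## 2 Related Work

**Linear $Q^\star$:** Exponential lower bounds persist online under a constant action gap [18], and with polynomially many actions [20]. Polynomial upper bounds need further assumptions, such as a deterministic system [21], a linear $V^\star$ [3], or an action gap together with state revisiting [9]. We make none of these assumptions. Without them, the only online upper bound we know of evaluates every policy in a net of the parameter space, which is exponential in $d$ even for $H=2$. For $H=1$ the rate $d^2/\varepsilon^2$ is known; see, for example, [16].

**Extrapolation from Anchors:** Regression can amplify a uniform error by $\sqrt d$, and avoiding this can take exponentially many queries [4, 8]. Averaging approximators do not amplify errors [6]. The algorithms of [14, 24] extrapolate from given anchor or core states, and their guarantees depend on how well those states enclose the features. We construct anchors online for arbitrary features. Spanning the expected features of policies is an established exploration device [11].

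**Approximation by Polytopes:** Lifting to symmetric tensors in order to trade vertices for approximation factor is due to Barvinok [2]. Our Lemma 2 is a sequential version of his argument, with a determinant potential in the style of [7]. Online selection at radius about $\sqrt d$ appears in [22].

**Lower Bound Techniques:** Nearly orthogonal features and decaying weights come from [4, 18, 19]. Hiding a message in a random bin of codewords is the idea of the wire-tap code [23].

## 3 Preliminaries

All norms are Euclidean, and $[n]=\{1,\dots,n\}$. For a finite list $Z=(z_c)_c$ of vectors, let
$$\operatorname{hull}(Z)=\Big\{\sum_c\lambda_cz_c:\ \sum_c|\lambda_c|\le1\Big\},$$
with $\operatorname{hull}(\emptyset)=\{0\}$.

An episodic Markov decision process (MDP) has disjoint countable state sets $S_1,\dots,S_H$, and an initial distribution on $S_1$. Each state has a finite set of actions, which may be arbitrarily large. Rewards are random and lie in $[-1,1]$. The optimal values are determined by the Bellman equations [12]
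$$Q^\star(s,a)=\mathbb E[r_h+V^\star(s_{h+1})\mid s_h=s,a_h=a],\qquad V^\star(s)=\max_aQ^\star(s,a),$$
with $V^\star(s_{H+1})=0$. A policy is *$\varepsilon$-optimal* if its expected total reward is at least $\mathbb EV^\star(s_1)-\varepsilon$.

**Definition 1.** Let $B\ge1$. An MDP with features $\phi(s,a)\in\mathbb R^d$, $\|\phi(s,a)\|\le1$, has *linear $Q^\star$* if there are $\theta_1,\dots,\theta_H$ of norm at most $B$ such that $Q^\star(s,a)=\langle\phi(s,a),\theta_h\rangle$ for all $s\in S_h$ and all $a$.

An *online* learner runs episodes, and sees the features of all actions at the states it visits. A learner with a *simulator* knows all features and the initial distribution. It may query any pair $(s,a)$ for a sampled reward and next state.

Let $N_{\rm on}$ and $N_{\rm sim}$ be the least numbers of episodes and of queries, respectively, with which some learner returns an $\varepsilon$-optimal policy with probability at least $2/3$ on every such MDP. An episode can be simulated, so $N_{\rm sim}\le HN_{\rm on}$.

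We use three standard facts.

**(F1)** For $\delta\le1/e$, the average of $n$ i.i.d. vectors in a unit ball is within $\sqrt{6\ln(1/\delta)/n}$ of its mean with probability at least $1-\delta$. This is McDiarmid's inequality [10], as the expected distance is at most $1/\sqrt n$.

**(F2)** Let $\ell_1,\dots,\ell_n$ be convex functions on the unit ball with gradients of norm at most $g$. Online gradient descent [25] produces points $y_t$ in the ball, each depending only on $\ell_1,\dots,\ell_{t-1}$, such that $\sum_t\ell_t(y_t)-\sum_t\ell_t(x)\le g\sqrt n$ for every $x$ in the ball.

**(F3)** A set of $2^m$ points in $\mathbb R^m$ has at most $(2^m+1)^{(m+1)^\ell}$ subsets of the form $\{F>0\}$ with $F$ a polynomial of degree at most $\ell$. This is Sauer's lemma [13], since such polynomials form a space of dimension at most $(m+1)^\ell$.

## 4 Quantization Scheme

Suppose $z=\sum_c\lambda_cz_c$ with $\sum_c|\lambda_c|\le R$. As in [5], quantize $z$ to the point $R\operatorname{sign}(\lambda_c)z_c$ with probability $|\lambda_c|/R$, and to $0$ with the remaining probability. The result is unbiased. If each $z_c$ carries a label $y_c$, scaled along with the point, then the expected label is $\sum_c\lambda_cy_c$. We use it as the prediction at $z$.

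**Lemma 1.** Suppose $\sum_c|\lambda_c|\le R$ and $\|z-\sum_c\lambda_cz_c\|\le\eta$. If $|y_c-\langle z_c,\theta\rangle|\le\xi$ for all $c$, then
$$\Big|\sum_c\lambda_cy_c-\langle z,\theta\rangle\Big|\le R\xi+\eta\|\theta\|.$$

**Proof.** The difference equals $\sum_c\lambda_c(y_c-\langle z_c,\theta\rangle)+\langle\sum_c\lambda_cz_c-z,\theta\rangle$. $\square$

The points of [5] may be placed anywhere. Ours must be vectors whose labels can be measured, and they are discovered one at a time. We therefore add a point whenever it is not yet enclosed. The next lemma shows that this rule stops soon. For an integer $p\ge1$, put
$$D(p)=\binom{d+p-1}{p},\qquad R(p)=\big(7D(p)\big)^{1/(2p)}.$$

**Lemma 2.** Let $D=D(p)$, $R=R(p)$ and $0<\eta\le1$. Let $z_1,\dots,z_N$ lie in the unit ball of $\mathbb R^d$, and suppose each $z_k$ is at distance more than $\eta$ from $R\cdot\operatorname{hull}(z_1,\dots,z_{k-1})$. Then $N\le2pD\ln(R/\eta)$.

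**Proof.** Write $\tilde z=z^{\otimes p}$. These tensors lie in a Euclidean space of dimension $D$, and $\langle\tilde z,\tilde v\rangle=\langle z,v\rangle^p$. On that space define
$$\Sigma_0=(\eta/R)^{2p}I,\qquad \Sigma_k=\frac{D\,\Sigma_{k-1}+\tilde z_k\tilde z_k^{\top}}{D+1}.$$
Each $\Sigma_k$ is a convex combination of $\Sigma_0$ and the matrices $\tilde z_j\tilde z_j^\top$ with $j\le k$. In particular $0\prec\Sigma_k\preceq I$.

Fix $k$. A separating hyperplane gives a unit vector $v$ with
$$\langle z_k,v\rangle>\eta+R\max_{j<k}|\langle z_j,v\rangle|,$$
where an empty maximum is $0$. Let $\mu=\max\{\eta/R,\ \max_{j<k}|\langle z_j,v\rangle|\}$. Then $\langle z_k,v\rangle>R\mu$ and $\tilde v^\top\Sigma_{k-1}\tilde v\le\mu^{2p}$. By Cauchy–Schwarz,
$$7D\mu^{2p}<\langle\tilde z_k,\tilde v\rangle^2\le\big(\tilde z_k^\top\Sigma_{k-1}^{-1}\tilde z_k\big)\,\mu^{2p}.$$
Consequently
$$\frac{\det\Sigma_k}{\det\Sigma_{k-1}}=\Big(1+\frac1D\Big)^{-D}\Big(1+\frac{\tilde z_k^\top\Sigma_{k-1}^{-1}\tilde z_k}{D}\Big)\ge\frac8e>e.$$
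Since $\det\Sigma_N\le1$, we obtain $e^N\le(R/\eta)^{2pD}$. $\square$

We always have $D(p)\le d^p$ and $1\le R(p)^2\le7d$. For $p\le d$,
$$D(p)\le(2ed/p)^p,\qquad R(p)^2\le39d/p.\tag{2}$$

*Remark 1.* For large $R$, Lemma 2 uses about $\exp(O((d/R^2)\log R))$ points. This is the tradeoff of [5] up to the factor $\log R$ in the exponent, and it holds for any set of vectors.

## 5 Vector Quantized Value Iteration

We describe the algorithm for arbitrary degrees $p_1,\dots,p_H\in[H]$, and choose them afterwards. Let $D_h=D(p_h)$, $R_h=R(p_h)$ and $\Gamma_h=R_1\cdots R_h$, with $D_0=\Gamma_0=1$. Define
$$G=\max\Big\{D_H\Gamma_H^2,\ \ d\max_{0\le h<H}D_h\Gamma_h^2\Big\}.$$

**Theorem 3.** Let $\varepsilon,\delta\in(0,1)$. On every MDP with linear $Q^\star$, the online algorithm vqVI returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. The number of episodes it uses is
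$$O\Big(\frac{H^9\,G\,B^2}{\varepsilon^2}\ln^2\frac{2dHB}{\varepsilon\delta}\Big).$$

### 5.1 Plans and the Algorithm

An online learner may never see the same state twice, but it can repeat a policy. We therefore quantize the expected features of policies. Set
$$\zeta=\frac{\varepsilon}{18H^2},\qquad\zeta_h=\frac{\zeta}{\Gamma_h},\qquad\eta_h=\frac{\zeta_{h-1}}B,\qquad L=H\ln\frac{2dHB}{\varepsilon\delta}.$$
Let $\mathcal V$ be a $\zeta_H$-net of the ball of radius $B$ in $\mathbb R^d$, with $|\mathcal V|\le(3B/\zeta_H)^d$ [17]. For $v\in\mathcal V$, let $a_v(s)$ maximize $\langle\phi(s,a),v\rangle$, with ties broken in a fixed order.

A *plan* of length $h$ is a sequence $\pi=(v_1,\dots,v_h)\in\mathcal V^h$. It plays $a_{v_t}(s_t)$ at each stage $t\le h$. Define
$$\psi(\pi)=\mathbb E_\pi\phi(s_h,a_h),\quad r(\pi)=\mathbb E_\pi r_h,\quad q(\pi)=\langle\psi(\pi),\theta_h\rangle,\quad U(\pi)=\mathbb E_\pi V^\star(s_{h+1}).$$
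For the empty plan, $U(\emptyset)=\mathbb EV^\star(s_1)$. For plans of length $H$, $U=0$. Plans satisfy a Bellman equation of their own.

**Lemma 4.** Every nonempty plan has $q(\pi)=r(\pi)+U(\pi)$. Every plan of length $h<H$ has
$$0\le U(\pi)-\max_{v\in\mathcal V}q(\pi,v)\le2\zeta_H.$$

**Proof.** By linearity, $q(\pi)=\mathbb E_\pi Q^\star(s_h,a_h)$. This gives the identity and the left inequality. Choose $v\in\mathcal V$ within $\zeta_H$ of $\theta_{h+1}$. Then $\langle\phi(s,a),v\rangle$ is within $\zeta_H$ of $Q^\star(s,a)$ for all $s\in S_{h+1}$ and all $a$. Hence $Q^\star(s,a_v(s))\ge V^\star(s)-2\zeta_H$. Take the expectation under $\pi$. $\square$

For a sufficiently large absolute constant $C_0$, let
$$n_h=\Big\lceil\frac{C_0\,dLB^2}{\zeta_{h-1}^2}\Big\rceil,\qquad n_h'=\Big\lceil\frac{C_0\,LB^2}{\zeta_h^2}\Big\rceil,\qquad N_h=2p_hD_h\ln\frac B{\zeta_h},\qquad N_0=1.$$

**Procedure Estimate$(\pi_0)$.** The input is a plan $\pi_0$ of length $k-1$. Set $\mathcal C_{k-1}=\{\pi_0\}$.

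*Forward pass.* For $h=k,\dots,H$, let $\mathcal E_h=\mathcal C_{h-1}\times\mathcal V$ and do the following.

1. For each $c\in\mathcal C_{h-1}$, run $c$ for $n_h$ episodes. For every $v\in\mathcal V$, let $\bar\psi(c,v)$ be the average of $\phi(s_h,a_v(s_h))$. The same episodes serve all $v$.
2. Start with an empty list $\mathcal C_h$. While some $\pi\in\mathcal E_h$ has $\bar\psi(\pi)$ at distance more than $3\eta_h$ from $R_h\cdot\operatorname{hull}(z_c:c\in\mathcal C_h)$:
   - Append $\pi$ to $\mathcal C_h$ and run it for $n_h'$ fresh episodes.
   - Let $z_\pi$ and $\hat r(\pi)$ be the average feature and average reward at stage $h$.
   - If $|\mathcal C_h|>N_h$, abort the algorithm.

*Backward pass.* For $h=H,\dots,k$, do the following.

3. Label each $c\in\mathcal C_h$ with $y_c=\hat r(c)+\max_v\hat q(c,v)$. The maximum is omitted when $h=H$.
4. For each $\pi\in\mathcal E_h$, choose weights with $\sum_c|\lambda_c|\le R_h$ and $\|\bar\psi(\pi)-\sum_c\lambda_cz_c\|\le3\eta_h$. Set $\hat q(\pi)=\sum_c\lambda_cy_c$.

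**Algorithm vqVI.** Start with the empty plan $\pi^0$. For $k=1,\dots,H$, call Estimate$(\pi^{k-1})$, choose $v$ maximizing $\hat q(\pi^{k-1},v)$, and set $\pi^k=(\pi^{k-1},v)$. Return $\pi^H$.

**Proof of Theorem 3.**

*Accuracy of the measurements.* Call each group of $n_h$ or $n'_h$ episodes a batch. Since $\Gamma_H\le(7d)^{H/2}$ and $D_h\le d^H$, we have $\ln|\mathcal V|=O(dL)$ and $N_h=O(HD_hL)$. The algorithm runs at most $H\sum_h(N_{h-1}+N_h+1)=e^{O(L)}$ batches.

Apply (F1) to each batch, conditionally on the past. Take a union bound over the batches and, in Step 1, over $\mathcal V$. For $C_0$ large enough, with probability at least $1-\delta$ all measurements satisfy
$$\|\bar\psi(\pi)-\psi(\pi)\|\le\eta_h,\qquad\|z_c-\psi(c)\|\le\zeta_h/B,\qquad|\hat r(c)-r(c)|\le\zeta_h.\tag{3}$$
Assume (3) from now on.

*Size of the point sets.* When $\pi$ is appended in Step 2, we have $\|z_\pi-\bar\psi(\pi)\|\le2\eta_h$. So $z_\pi$ is at distance more than $\eta_h$ from $R_h$ times the hull of the earlier points. It also lies in the unit ball. As $R_h/\eta_h=B/\zeta_h$, Lemma 2 gives $|\mathcal C_h|\le N_h$. The algorithm does not abort.

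*Error of one call.* Let $\Delta_h=\max_{\pi\in\mathcal E_h}|\hat q(\pi)-q(\pi)|$. Set it to $0$ if $\mathcal E_h$ is empty or $h=H+1$. By Lemma 4 and (3), every $c\in\mathcal C_h$ satisfies
$$|y_c-\langle z_c,\theta_h\rangle|\le|y_c-q(c)|+\zeta_h\le(\zeta_h+2\zeta_H+\Delta_{h+1})+\zeta_h\le4\zeta_h+\Delta_{h+1}.$$
The weights in Step 4 satisfy $\|\psi(\pi)-\sum_c\lambda_cz_c\|\le4\eta_h$. Lemma 1 therefore gives
$$\Delta_h\le R_h(4\zeta_h+\Delta_{h+1})+4\zeta_{h-1}=R_h\Delta_{h+1}+8\zeta_{h-1}.$$
Equivalently, $\Gamma_{h-1}\Delta_h\le\Gamma_h\Delta_{h+1}+8\zeta$. Summing over $h\ge k$ and using $\Gamma_{k-1}\ge1$ yields $\Delta_k\le8H\zeta$.

*Value of the output.* By Lemma 4 and the choice of $\pi^k$,
$$U(\pi^{k-1})-r(\pi^k)-U(\pi^k)=U(\pi^{k-1})-q(\pi^k)\le2\zeta_H+16H\zeta\le18H\zeta.$$
Summing over $k$ gives $U(\emptyset)-\sum_kr(\pi^k)\le\varepsilon$. The sum is the expected total reward of $\pi^H$, so $\pi^H$ is $\varepsilon$-optimal.

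*Number of episodes.* Whether or not (3) holds, one call uses at most
$$\sum_{h=1}^H\big(N_{h-1}n_h+(N_h+1)n_h'\big)=O\Big(\frac{HL^2B^2}{\zeta^2}\sum_{h=1}^H\big(dD_{h-1}\Gamma_{h-1}^2+D_h\Gamma_h^2\big)\Big)$$
episodes. The last sum is at most $2HG$. There are $H$ calls, and substituting $\zeta$ and $L$ gives the stated bound. $\square$

### 5.2 Choice of Degrees

Early stages need little precision, so they can afford large point sets. Late stages need high precision and must use small ones. Letting the degree equal the number of remaining stages balances these costs.

**Proposition 5.**

(a) If $H\le d$, the choice $p_H=1$ and $p_h=H-h$ for $h<H$ gives $G\le dH\,(39e\,d/H)^H$.

(b) For any $d$ and $H$, the choice $p_h=H$ for all $h$ gives $G\le7d\binom{d+H-1}{H}^2$.

**Proof.** (a) Put $A=39d$. By (2), $R(p)^2\le A/p$ and $D(p)\le A^p/p!$. For $1\le h<H$ and $p=H-h$,
$$D_h\Gamma_h^2\le\frac{A^p}{p!}\cdot\frac{A^h(p-1)!}{(H-1)!}\le\frac{A^H}{(H-1)!}.$$
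The final bound also holds for $h=0$, because $A\ge H$. For the last stage, $D_H=d$ and $\Gamma_H^2\le A^H/(H-1)!$. Hence $G\le dA^H/(H-1)!$, and we conclude using $H!\ge(H/e)^H$.

(b) Here $D_h\le D(H)$ and $\Gamma_h^2\le R(H)^{2H}=7D(H)$ for all $h$. $\square$

*Remark 2.* The choice $p_h=1$ gives $G=d(7d)^H$, the rate of least-squares value iteration up to $7^H$. The larger point sets save a factor $H!$, up to $2^{O(H)}$.

## 6 Lower Bound

We now show that a simulator cannot do much better.

**Theorem 6.** There are absolute constants $c>0$ and $d_0$ with the following property. For all $d\ge d_0$, $H\ge1$, $0<\varepsilon\le1/8$ and $6/\sqrt d\le\beta\le1/9$,
$$N_{\rm sim}\ge\frac c{\varepsilon^2}\min\Big\{e^{\beta^2d/12},\ d^2(3\beta)^{-2(H-1)}\Big\}.$$
This holds even for $B=1$, a parameter shared by all stages, and known deterministic transitions.

The proof uses two lemmas. The first builds bins of codewords that look uniform to low-degree polynomials. The second shows that weak linear measurements cannot tell such bins apart.

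### 6.1 Hiding an Index in a Bin

Let $m$ be sufficiently large, and let $\nu$ be uniform on the cube $\{\pm1/\sqrt m\}^m$. Put $\ell=\lceil2\log_2m\rceil$, $K=\lceil e^{m/50}\rceil$ and $\gamma=e^{-m/200}$.

**Lemma 7.** If $M\le e^{m/324}$, there are points $x_{j,k}$ of the cube, for $j\in[M]$ and $k\in[K]$, with two properties.

(a) Points with different index pairs have inner product at most $1/3$.

(b) Let $\nu_j$ be uniform on $x_{j,1},\dots,x_{j,K}$. For every $j$ and every polynomial $F$ of degree at most $\ell$, we have $|\nu_j(F>0)-\nu(F>0)|\le\gamma$.

**Proof.** Draw the points independently from $\nu$. By Hoeffding's inequality, (a) fails with probability at most $(MK)^2e^{-m/18}$. This tends to $0$, since $\frac1{162}+\frac1{25}<\frac1{18}$. By Hoeffding's inequality and (F3), (b) fails with probability at most
$$2M(2^m+1)^{(m+1)^\ell}e^{-2K\gamma^2}.$$
This also tends to $0$, since $K\gamma^2\ge e^{m/100}$ and $(m+1)^\ell=e^{O(\ln^2m)}$. $\square$

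Consider a deterministic learner that makes $n$ adaptive queries and receives replies $r_t\in\{\pm1\}$. Each query is of one of two known types. For the first type, the mean of the reply does not depend on a hidden point $x$. For the second, the mean is $\langle a_t,x\rangle$, where $a_t$ is determined by the query and $\|a_t\|\le\alpha$. Let $P_x$ be the law of the string of replies.

**Lemma 8.** If $\alpha\le1/2$ and $\alpha\sqrt n\le m/1000$, then for every $j$ the total variation distance between $\mathbb E_{x\sim\nu_j}P_x$ and $\mathbb E_{x\sim\nu}P_x$ is at most $1/20$.

**Proof.** Put $a_t=0$ for queries of the first type. A reply string $T$ determines all the $a_t$, and
$$P_x(T)=P_0(T)\prod_t\big(1+r_t\langle a_t,x\rangle\big).$$

We first bound all these laws by a single one. The losses $\ell_t(y)=-\ln(1+r_t\langle a_t,y\rangle)$ are convex on the unit ball, with gradients of norm at most $2\alpha$. Let $y_t$ be the points given by (F2), and set
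$$P^\circ(T)=P_0(T)\prod_t\big(1+r_t\langle a_t,y_t\rangle\big).$$
Since $y_t$ depends only on earlier replies, $P^\circ$ is a probability distribution. By (F2), for all $T$ and all $x$ in the cube,
$$P_x(T)\le e^{2\alpha\sqrt n}P^\circ(T)\le e^{m/500}P^\circ(T).\tag{4}$$

Next fix $T$ with $P_0(T)>0$. Truncate the Taylor series of each $\ln(1+r_t\langle a_t,x\rangle)$ after degree $\ell$. This gives a polynomial $F_T$ of degree at most $\ell$ such that, on the cube,
$$|\ln P_x(T)-F_T(x)|\le n\sum_{i>\ell}\alpha^i\le4n\alpha^22^{-\ell}\le\xi:=4\cdot10^{-6}.$$
By (4), $e^{F_T}\le e^{\xi+m/500}P^\circ(T)$ on the cube. Lemma 7(b) applies to each level set $\{e^{F_T}>u\}=\{F_T-\ln u>0\}$. Integrating over $u$ gives
$$\big|\mathbb E_{\nu_j}e^{F_T}-\mathbb E_\nu e^{F_T}\big|\le\gamma\,e^{\xi+m/500}P^\circ(T).$$
Also $|e^{F_T(x)}-P_x(T)|\le(e^\xi-1)P_x(T)$. Summing over $T$,
$$\sum_T\big|\mathbb E_{\nu_j}P_x(T)-\mathbb E_\nu P_x(T)\big|\le2(e^\xi-1)+e^{\xi-3m/1000}.$$
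For large $m$ this is at most $1/10$. $\square$

### 6.2 The Hard Instances

**Proof of Theorem 6.**

*Point sets.* Let $m=\lfloor(d-1)/2\rfloor\ge d/3$ and $M=\lfloor e^{\beta^2m/4}\rfloor$. The range of $\beta$ gives $20\le M\le e^{m/324}$. Take the points $x_{j,k}$ of Lemma 7.

There are also unit vectors $u_1,\dots,u_M\in\mathbb R^m$ with $|\langle u_j,u_{j'}\rangle|\le\beta$ for $j\ne j'$. Indeed, independent draws from $\nu$ fail with probability at most $M(M-1)e^{-\beta^2m/2}<1$. Define
$$\bar u_j=\frac{(u_j,\sqrt{2\beta})}{\sqrt{1+2\beta}},\qquad b=\frac\beta{1+2\beta},\qquad g(j,j')=\begin{cases}\langle\bar u_j,\bar u_{j'}\rangle,&j\ne j',\\ b,&j=j'.\end{cases}$$
The $\bar u_j$ are unit vectors, and $b\le g(j,j')\le3b\le3\beta\le1/3$ for all $j,j'$.

*States and features.* A state at stage $h$ is a sequence $(j_1,\dots,j_{h-1})\in[M]^{h-1}$. For $h<H$, an action is an index $j_h\in[M]$, which is appended to the state. At stage $H$, an action is a pair $(j_H,k)\in[M]\times[K]$. In both cases we call $j_h$ the *index* of the action.

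A state-action pair at stage $h$ has weight $w=\prod_{t=2}^hg(j_{t-1},j_t)\le(3\beta)^{h-1}$. Its feature is
$$\phi=w\cdot(\bar u_{j_h},0)\quad\text{if }h<H,\qquad\quad\phi=w\cdot(0,x_{j_H,k})\quad\text{if }h=H.$$
These vectors lie in $\mathbb R^{2m+1}\subseteq\mathbb R^d$ and have norm at most $1$.

*Rewards.* Let $\kappa=4\varepsilon\le1/2$. An instance is given by an index $i\in[M]$ and a point $x=x_{i,k^\star}$ of its bin. Its parameter is $\theta=\kappa(\bar u_i,x)$, of norm at most $1$. Rewards take values $\pm1$, with mean
$$\kappa w(1-b)\,\mathbf 1\{j_h=i\}\quad\text{if }h<H,\qquad\quad\kappa w\langle x_{j_H,k},x\rangle\quad\text{if }h=H.\tag{5}$$

*Linearity of $Q^\star$.* We check that $\langle\phi,\theta\rangle$ satisfies the Bellman equations. At stage $H$ this is (5). Take a pair at stage $h<H$ with weight $w$ and index $j_h$. A next action with index $j$ has
$$\langle\phi,\theta\rangle=\kappa w\,g(j_h,j)\,\rho,$$
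where $\rho=\langle\bar u_j,\bar u_i\rangle$ if $h+1<H$, and $\rho=\langle x_{j,k},x\rangle$ if $h+1=H$.

One action has $\rho=1$, and its index is $i$. Every other action has $\rho\le1/3$, and so $g(j_h,j)\rho\le b\le g(j_h,i)$. The maximum over next actions is therefore $\kappa w\,g(j_h,i)$. Adding the mean reward (5) gives $\kappa w\langle\bar u_{j_h},\bar u_i\rangle$, as required.

*Reduction to finding $i$.* The optimal value is $\kappa$. Every first action whose index is not $i$ has $Q^\star\le\kappa/3$. Since $\kappa/3>\varepsilon$, an $\varepsilon$-optimal policy must play index $i$ first with probability more than $1/2$.

Draw $i$ uniformly, and then $x\sim\nu_i$. By fixing the coins of a successful learner, we obtain a deterministic learner with exactly $n=N_{\rm sim}$ queries that succeeds with probability at least $2/3$ under this prior. Let $A_i$ be the set of reply strings on which its output plays index $i$ first with probability more than $1/2$. The sets $A_i$ are disjoint.

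For any $i$ and any $x$ in the cube, let $P_{i,x}$ be the law of the replies under the means (5). Let $P_{0,x}$ be the law when all means before stage $H$ are replaced by zero. These auxiliary laws need not come from MDPs with linear $Q^\star$. We have
$$\frac23\le\frac1M\sum_i\mathbb E_{x\sim\nu_i}P_{i,x}(A_i).\tag{6}$$

*The last stage.* Put $\alpha=\kappa(3\beta)^{H-1}$. If $n>(m/(1000\alpha))^2$, the theorem holds. Otherwise Lemma 8 applies for each fixed $i$, because the means before stage $H$ do not depend on $x$. So we may replace $\nu_i$ by $\nu$ in (6) at a cost of $1/20$.

*The earlier stages.* Write $\bar P_i=\mathbb E_{x\sim\nu}P_{i,x}$ for $0\le i\le M$. Let $T_i$ count the queries with index $i$ at stages below $H$. The divergence from a fair sign to a sign of mean $\mu$ is $-\frac12\ln(1-\mu^2)$, which is at most $\mu^2$ for $|\mu|\le1/2$. By joint convexity and the chain rule,
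$$\mathrm{KL}(\bar P_0\|\bar P_i)\le\mathbb E_{x\sim\nu}\mathrm{KL}(P_{0,x}\|P_{i,x})\le\kappa^2\,\mathbb E_{\bar P_0}T_i.$$
We have $\sum_iT_i\le n$ and $\sum_i\bar P_0(A_i)\le1$. Pinsker's inequality [15] and Jensen's inequality now turn (6) into
$$\frac23\le\frac1{20}+\frac1M+\sqrt{\frac{n\kappa^2}{2M}}.$$
Since $M\ge20$, this forces $n\ge M/(2\kappa^2)$. Finally $M\ge\frac12e^{\beta^2d/12}$, which completes the proof. $\square$

*Remark 3.* The proof uses only that the learner identifies $i$ with constant probability. By Markov's inequality, it therefore also bounds the expected query cost of the sound planners of [19], with different constants. Their convention of rewards in $[0,1]$ is met by replacing $r$ with $(1+r)/2$ and adding one feature for the number of remaining stages.

### 6.3 Combining the Bounds

**Theorem 9.** For $d\ge d_0$, $1\le H\le d$, $B\ge1$ and $0<\varepsilon\le1/8$, both $N=N_{\rm sim}$ and $N=HN_{\rm on}$ satisfy (1).

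**Proof.** As $N_{\rm sim}\le HN_{\rm on}$, it suffices to bound the first from below and the second from above. The upper bound follows from Theorem 3 with $\delta=1/3$ and Proposition 5(a). Powers of $H$ are absorbed using $H\le2^{H-1}$.

For the lower bound, let $\beta^2=36H\ln(ed/H)/d$, so that $\beta\ge6/\sqrt d$. Suppose first that $\beta\le1/9$. The function $(ed/H)^H$ increases on $[1,d]$, so it is at least $ed$. Thus
$$e^{\beta^2d/12}=(ed/H)^{3H}\ge d^2(d/H)^{H-1}\ge d^2(3\beta)^{-2(H-1)}.$$
Theorem 6 gives the claim, since $(3\beta)^{-2}=d/(324H\ln(ed/H))$.

If $\beta>1/9$, then $d/(2916H\ln(ed/H))<1$. It is then enough to show $N_{\rm sim}=\Omega(d^2/\varepsilon^2)$, which follows from Theorem 6 with parameter $1/9$. $\square$

In particular, for fixed $\varepsilon$ and $B$ and any $H=o(d)$, both access models have
$$\ln N=(1+o(1))\big(\ln d+H\ln(d/H)\big).$$

*Remark 4.* The factor $\ln(ed/H)$ per stage in (1) reflects a question about spherical codes. Our proof uses $e^{\Theta(\beta^2m)}$ unit vectors with inner products at most $\beta$ in absolute value. Alon's bound [1] leaves room for $e^{\Theta(\beta^2m\ln(1/\beta))}$ such vectors. If that many exist, the same proof removes the factor.

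## 7 Conclusion

The tradeoff between the size and the radius of an enclosing point set governs the cost of learning with a linear $Q^\star$. For $H\le d$, each stage beyond the first multiplies the cost by about $d/H$. This determines the exponent of $d$ for every fixed horizon, and the leading term of $\ln N$ whenever $H=o(d)$. A simulator changes neither.

These results concern samples only. The algorithm searches a net of decision rules and is not computationally efficient, and the hard instances have exponentially many actions. For $H\gg d$, Proposition 5(b) still gives an upper bound, but we do not claim that it is tight.
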